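# The Consistency of Surrogate Risks Beyond Worst-Case Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank and Niles-Weed proved that a margin loss $\phi$ is consistent for adversarial binary classification exactly when $\inf_\alpha(\phi(\alpha)+\phi(-\alpha))/2<\phi(0)$. We determine how far this criterion extends when the supremum over perturbations is replaced by another way of aggregating losses, such as a quantile or a tail average. It remains correct precisely for Choquet integrals of non-additive submodular capacities. For every other non-additive capacity we find the criterion that replaces it: the optimal conditional risk must be affine on an interval determined by how badly submodularity fails. We also compute the exact worst-case error of surrogate minimization for probabilistic robustness with uniform or Gaussian noise. Excusing an arbitrarily small fraction of perturbations makes this error as large as it can be under any capacity, and four points in the plane attain it.

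## 1 Introduction

Adversarial training charges each example the largest loss over a ball of perturbations. Since the 0-1 loss is hard to optimize, it is replaced by a margin loss $\phi$. One would like $\phi$ to be *consistent*, so that driving the surrogate risk to its infimum does the same to the robust classification risk. Frank and Niles-Weed (2023) settled when this happens. Writing $C_\phi^*(\eta)=\inf_\alpha \eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$, they showed that $\phi$ is adversarially consistent if and only if
$$C_\phi^*(1/2)<\phi(0).\tag{1}$$
This condition excludes convex losses but is otherwise mild. Any loss satisfies it after the addition of an arbitrarily small multiple of a steep enough $\rho$-margin loss. Those authors also remark that their argument carries over to other perturbation sets with suitable existence and minimax theorems.

Many notions of robustness do not use a supremum. Probabilistic robustness takes a quantile of the loss over random perturbations (Robey et al., 2022), and the certified accuracy of randomized smoothing has the same form (Cohen et al., 2019). Other methods take a tail average, the worst of $k$ random draws, or an $L^p$ norm (Rice et al., 2021). We identify exactly which of these rules obey criterion (1).

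**Our Contributions:**

- In Section 4 we replace the supremum by an arbitrary monotone, continuous aggregator $T$, and ask for consistency under all data distributions and all perturbation maps.

  **Informal Theorem.** *Condition (1) characterizes consistency if and only if $T$ is the Choquet integral of a submodular, non-additive capacity. Suppose instead that marginal increments of the capacity can grow by a factor $\Lambda>1$, and no more. Then consistency requires $C_\phi^*$ to be affine on $[1/2,\ \Lambda^2/(1+\Lambda^2)]$. Together with (1), this requirement is also sufficient.*

  Theorem 1 gives the complete characterization for each non-additive capacity, including those for which (1) is not needed.

- In Section 5 we fix the perturbations to be uniform or Gaussian noise and excuse a fraction $\beta\in(0,1/2)$ of them. If $\phi$ satisfies (1) and the optimal error is $r$, the worst-case limiting error of a minimizing sequence is exactly
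$$\frac{C_\phi^*(r)}{2C_\phi^*(1/2)}.$$
Without (1) it is twice as large. These values do not depend on $\beta$, whereas at $\beta=0$ a loss satisfying (1) achieves error $r$.

Tail averages and worst-of-$k$ sampling thus obey the same theorem as the supremum, while quantiles and $L^p$ norms do not. The proofs use level sets and no minimax theorem.

## 2 Related Works

Bartlett et al. (2006) characterize consistent margin losses without perturbations. Meunier et al. (2022) show that convex losses fail for the supremum, and Frank and Niles-Weed (2023) prove criterion (1). Frank (2024) describes the absolutely continuous distributions on which the failure occurs. Frank (2025) proves a linear excess risk bound under (1), with a constant within a factor of two of optimal. All of these adversarial results concern the supremum.

Robey et al. (2022) introduce the quantile risk and its tail-average relaxation. Bungert et al. (2023) study risks defined by a distortion of the noise measure, and prove submodularity properties and existence of minimizers for concave distortions. We are not aware of an earlier characterization of consistent margin losses in these models.

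Several of our tools are classical. Huber and Strassen (1973) showed that submodularity of capacities is what makes the Neyman–Pearson lemma survive in robust testing, and Theorem 2 is in the same spirit. Comparing level sets through their unions and intersections is standard in submodular minimization (Topkis, 1978; Bach, 2013). Ratios like $\Lambda$ appear in Lehmann et al. (2006) and El Halabi and Jegelka (2020). In structured prediction, Finocchiaro et al. (2022) prove that the Lovász hinge of a submodular function is consistent only if that function is modular. Their setting has a vector of labels and one fixed loss, while we have a single label and classify all margin losses. The upper bound in Section 5 parallels the Fano and Hellman–Raviv inequalities between entropy and error probability (Hellman and Raviv, 1970).

## 3 Problem Setup

Section 3.1 defines the risks, and Section 3.2 expresses them through level sets.

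### 3.1 Surrogate Risks

The data distribution on $\mathbb R^d\times\{-1,+1\}$ is given by measures $\mathbb P_0$ and $\mathbb P_1$, which carry the labels $-1$ and $+1$. Their total mass is one, although in Section 4 we leave counterexamples unnormalized.

**Assumption 1.** *The loss $\phi:\mathbb R\to[0,\infty)$ is continuous and non-increasing, with $\phi(0)>0$ and $\phi(\infty)=0$.*

We extend $\phi$ to $\overline{\mathbb R}$ by taking limits, and define
$$C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad G(u,v)=\inf_\alpha\ u\phi(\alpha)+v\phi(-\alpha).$$
The function $C_\phi^*(\eta)=G(\eta,1-\eta)$ is concave, continuous, symmetric about $1/2$, and zero at $0$ and $1$. It satisfies $\phi(0)/2\le C_\phi^*(1/2)\le\phi(0)$. Set
$$\kappa=2\phi(0)-2C_\phi^*(1/2),$$
so that (1) reads $\kappa>0$.

**Lemma 1.** *Let $\eta_0\in[1/2,1]$. Then $C_\phi^*$ is affine on $[1/2,\eta_0]$ if and only if some $a\in[0,\infty]$ minimizes $C_\phi(\eta,\cdot)$ for every $\eta\in[1/2,\eta_0]$.*

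See Appendix A for a proof. We call such an $a$ an *anchor* for $\eta_0$. An anchor for $1/2$ always exists, and every anchor has $\phi(a)+\phi(-a)=2C_\phi^*(1/2)$.

Let $\Omega$ be a measurable space indexing the perturbations. An *aggregator* $T$ assigns a number to each bounded measurable $v:\Omega\to[0,\infty)$. We require that $T$ be monotone and continuous in the uniform norm, and that $T(c)=c$ for constants $c$. For unbounded $v$, set $T(v)=\sup_N T(\min(v,N))$.

A *perturbation map* is a measurable map $(x,\omega)\mapsto\tau_x(\omega)\in\mathbb R^d$ such that $x\mapsto T(g\circ\tau_x)$ is universally measurable for all Borel $g\ge0$. The classification and surrogate risks of a Borel function $f$ are
$$R(f)=\int T(\mathbf 1_{f\le0}\circ\tau_x)\,d\mathbb P_1+\int T(\mathbf 1_{f>0}\circ\tau_x)\,d\mathbb P_0,$$
$$R_\phi(f)=\int T\big(\phi(f\circ\tau_x)\big)\,d\mathbb P_1+\int T\big(\phi(-f\circ\tau_x)\big)\,d\mathbb P_0 .$$
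Their infima are $R_*$ and $R_{\phi,*}$. Adversarial training is the case where $\Omega$ is the closed $\epsilon$-ball, $\tau_x(\omega)=x+\omega$, and $T=\sup$.

**Definition 1.** *The loss $\phi$ is $T$-consistent if, for every perturbation map and every distribution, each minimizing sequence of $R_\phi$ also minimizes $R$.*

Our positive results place no bound on the perturbations. The counterexamples of Section 4 work in every dimension and move points by at most any prescribed $\epsilon>0$.

### 3.2 Capacities and Level Sets

A *capacity* is a monotone set function $\nu$ on $\Omega$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. Its *Choquet integral* is the aggregator
$$T_\nu(v)=\int_0^\infty\nu(v>s)\,ds.$$
The supremum corresponds to $\nu(S)=\mathbf 1_{S\ne\emptyset}$.

Write $\nu(I\mid S)=\nu(S\cup I)-\nu(S)$. Let $\Lambda(\nu)$ be the least $\Lambda\ge1$ such that
$$\nu(I\mid S\cup J)\le\Lambda\,\nu(I\mid S)\quad\text{for all disjoint }S,I,J,\tag{2}$$
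with $\Lambda(\nu)=\infty$ if there is none. The capacity is *submodular* if $\Lambda(\nu)=1$. It is *supermodular* if $\nu(I\mid S\cup J)\ge\nu(I\mid S)$ always holds, and *additive* if it is both. Define
$$\eta_\nu=\frac{\Lambda(\nu)^2}{1+\Lambda(\nu)^2}\in[1/2,1].$$

When $T=T_\nu$, we allow $f$ to take the values $\pm\infty$. This affects neither the infima nor consistency, because clipping $f$ to $[-N,N]$ preserves $R(f)$ and raises each loss by at most $\phi(N)$.

For a Borel set $A$, define
$$E_1(A)=\int\nu(\tau_x\notin A)\,d\mathbb P_1,\qquad E_0(A)=\int\nu(\tau_x\in A)\,d\mathbb P_0,\qquad R(A)=E_0(A)+E_1(A).$$
Let $A_t=\{f>t\}$, so that $R(f)=R(A_0)$. Let $m$ be the measure with $m([t,\infty))=\phi(t)$, and let $\check m$ be its reflection about $0$.

**Lemma 2.** *If $T=T_\nu$, then $R_\phi(f)=\int E_1(A_t)\,dm(t)+\int E_0(A_t)\,d\check m(t)$.*

See Appendix A for a proof.

## 4 Consistent Losses for General Aggregators

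By Lemma 2, the surrogate asks a nested family of sets to solve several differently weighted classification problems at once. Only the set $A_0$ is used for prediction. Consistency therefore depends on whether the other levels can gain by moving $A_0$ away from its optimum.

Section 4.1 shows that they cannot when $C_\phi^*$ is affine up to $\eta_\nu$. Section 4.2 shows that otherwise they can. In both subsections $T=T_\nu$.

### 4.1 A Comparison Inequality

Given an anchor $a$ and a set $B$, define
$$f_B=\begin{cases}\max(f,a)&\text{on }B,\\ \min(f,-a)&\text{off }B,\end{cases}\qquad D=\phi(-a)-\phi(a).$$

**Lemma 3.** *Let $R_\phi(f)<\infty$. Suppose that $R(A_t\cup B)$ and $R(A_t\cap B)$ are at least $R(B)-\delta$ for all $t$, where $\delta\geq 0$. Take $\Lambda=\Lambda(\nu)$, or take $\Lambda=1$ if $B$ is one of the sets $A_t$. If $a$ is an anchor for $\Lambda^2/(1+\Lambda^2)$, then*
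$$R_\phi(f)-R_\phi(f_B)\ \ge\ \int_0^D\big(R(A_{t(s)})-R(B)\big)\,ds-2\Lambda\phi(a)\delta ,\tag{3}$$
*with $\infty\cdot0=0$. Here $t(s)$ depends only on $\phi$ and $a$. It is non-positive for $s<D/2$, non-negative for $s>D/2$, and zero on an interval of length $\kappa$.*

*Proof.* The set $\{f_B>t\}$ equals $A_t\cap B$ for $t\ge a$, equals $B$ for $-a\le t<a$, and equals $A_t\cup B$ for $t<-a$. We apply Lemma 2 and treat these ranges separately.

The range $t\ge a$ contributes
$$\int_a^\infty\big(E_0(A_t)-E_0(A_t\cap B)\big)\,d\check m-\int_a^\infty\big(E_1(A_t\cap B)-E_1(A_t)\big)\,dm\tag{4}$$
to the left side of (3). If $\Lambda=\infty$, then $\phi(a)=0$, so the second integral vanishes and (4) is non-negative.

Otherwise, put $u(t)=E_0(A_t\cup B)-E_0(B)$. Applying (2) with $I=\{\tau_x\in A_t\setminus B\}$ and integrating over $x$ gives
$$E_0(A_t)-E_0(A_t\cap B)\ge u(t)/\Lambda,$$
$$E_1(A_t\cap B)-E_1(A_t)\le\Lambda\big(E_1(B)-E_1(A_t\cup B)\big)\le\Lambda\big(u(t)+\delta\big).$$
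The last step uses $R(A_t\cup B)\ge R(B)-\delta$. If $B$ is a level set, then $A_t$ and $B$ are nested, and the same inequalities hold with $\Lambda=1$ without appeal to (2). Hence (4) is at least
$$\frac1\Lambda\int_a^\infty u\,d(\check m-\Lambda^2m)-\Lambda\phi(a)\delta .$$
Because $a$ is an anchor, every $t>a$ satisfies
$$(\check m-\Lambda^2m)([a,t])=\big(\Lambda^2\phi(t)+\phi(-t)\big)-\big(\Lambda^2\phi(a)+\phi(-a)\big)\ge0.$$
The function $u$ is non-negative and non-increasing, so its superlevel sets in $[a,\infty)$ are intervals starting at $a$. The layer-cake formula shows that the last integral is non-negative. Thus (4) is at least $-\Lambda\phi(a)\delta$. Exchanging the labels and taking complements gives the same bound for the range $t<-a$.

On $[-a,a]$, both $m$ and $\check m$ have mass $D$. For all but countably many $s\in(0,D)$, the equations
$$\phi(-a)-\phi(t_1)=s,\qquad\phi(-t_0)-\phi(a)=s$$
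have unique solutions $t_1(s)$ and $t_0(s)$. The middle range therefore contributes
$$\int_0^D\big(E_1(A_{t_1(s)})+E_0(A_{t_0(s)})-R(B)\big)\,ds .$$
Since $\phi(t_1)+\phi(-t_1)\ge\phi(a)+\phi(-a)$, we have $t_0\le t_1$. Now $E_1(A_t)$ is non-decreasing in $t$ and $E_0(A_t)$ is non-increasing, so $E_1(A_{t_1})+E_0(A_{t_0})\ge R(A_t)$ for every $t\in[t_0,t_1]$.

Let $t(s)$ be the point of $[t_0(s),t_1(s)]$ nearest to $0$. We have $t_0(s)\le0$ when $s<(D+\kappa)/2$, and $t_1(s)\ge0$ when $s>(D-\kappa)/2$. This gives the stated properties of $t(s)$. ∎

**Proposition 1.** *Suppose $C_\phi^*$ is affine on $[1/2,\eta_\nu]$. Then for every $f$,*
$$\kappa\,\big(R(f)-R_*\big)\le R_\phi(f)-R_{\phi,*}.$$
*If $\nu$ is supermodular, the same bound holds with $D/2$ in place of $\kappa$.*

*Proof.* Apply Lemma 3 with $\delta=R(B)-R_*$, and let $\delta\to0$. This yields
$$\int_0^D\big(R(A_{t(s)})-R_*\big)\,ds\le R_\phi(f)-R_{\phi,*}.$$
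The integrand is non-negative and equals $R(f)-R_*$ on an interval of length $\kappa$, which proves the first claim.

If $\nu$ is supermodular, so is $A\mapsto R(A)$. For $s<D/2$ we have $A_{t(D-s)}\subset A_0\subset A_{t(s)}$. The set $A'=A_{t(D-s)}\cup(A_{t(s)}\setminus A_0)$ satisfies $A_0\cap A'=A_{t(D-s)}$ and $A_0\cup A'=A_{t(s)}$. Therefore
$$R(A_{t(s)})+R(A_{t(D-s)})\ge R(A_0)+R(A')\ge R(f)+R_*.$$
Integrating over $s\in(0,D/2)$ proves the second claim. ∎

For the supremum, this argument reproves the sufficiency of (1), with half the constant of Frank (2025).

### 4.2 Counterexamples

Both counterexamples use one construction. Fix disjoint sets $S,I,J\subset\Omega$, and six distinct points $x_\pm,z_\pm,z_1,z_2$ within distance $\epsilon$ of each other. The map $\tau_{x_\pm}$ sends $I$ to $z_1$, $J$ to $z_2$, $S$ to $z_\mp$, and the rest of $\Omega$ to $z_\pm$. All other points are left fixed.

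Place mass $w_\pm$ with label $\pm1$ at $x_\pm$, and mass $M$ with label $\pm1$ at $z_\pm$. We may also place mass of either label at $z_1$ and $z_2$. Let $W$ be the total mass outside $z_\pm$.

Write $f_\pm,f_1,f_2$ for the values of $f$ at $z_\pm,z_1,z_2$, and set
$$\nu_I=\nu(I\mid S),\qquad\nu_J=\nu(J\mid S),\qquad c=\nu(I\mid S\cup J)-\nu_I=\nu(J\mid S\cup I)-\nu_J .$$
When $f_1,f_2\in[f_-,f_+]$, evaluating the two Choquet integrals gives
$$R_\phi(f)=Q(f_+,f_-)+F(f_1,f_2)\tag{5}$$
for a function $Q$ whose form we do not need. On each of the regions $f_1\ge f_2$ and $f_1\le f_2$, the function $F$ is a linear combination of the losses $\phi(\pm f_i)$. The points $x_\pm$ contribute the following coefficients, to which the masses at $z_1,z_2$ are added.

| | $\phi(f_1)$ | $\phi(-f_1)$ | $\phi(f_2)$ | $\phi(-f_2)$ |
|---|---|---|---|---|
| $F^{\mathrm I}$, for $f_1\ge f_2$ | $w_+(\nu_I+c)$ | $w_-\nu_I$ | $w_+\nu_J$ | $w_-(\nu_J+c)$ |
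| $F^{\mathrm{II}}$, for $f_1\le f_2$ | $w_+\nu_I$ | $w_-(\nu_I+c)$ | $w_+(\nu_J+c)$ | $w_-\nu_J$ |

If $c>0$, then $F=\min(F^{\mathrm I},F^{\mathrm{II}})$, as one sees by subtracting the rows. When $f_-\le0<f_+$, the same formulas hold for $R$, with $\mathbf 1_{f_i\le0}$ and $\mathbf 1_{f_i>0}$ in place of $\phi(f_i)$ and $\phi(-f_i)$. If $M>W$, every minimizer of $R$ has $f_-\le0<f_+$.

**Proposition 2.** *If $C_\phi^*$ is not affine on $[1/2,\eta_\nu]$, then there are a perturbation map and a finitely supported distribution for which no minimizing sequence of $R_\phi$ minimizes $R$.*

*Proof.* By continuity, there is $L\in(1,\Lambda(\nu))$ such that $C_\phi^*$ is not affine on $[1/2,\ L^2/(1+L^2)]$. Choose $S,I,J$ with $\nu_I+c>L\nu_I$. Then $c>0$, and $\pi=c/(L-1)$ exceeds $\nu_I$.

For a small $\theta\ge0$, let $w_+=(L-\theta)/\pi$ and $w_-=1/\pi$. Place mass $w_\pm(\pi-\nu_I)$ with label $\pm1$ at $z_1$. For a large $V$, choose the masses at $z_2$ so that both of its coefficients in $F^{\mathrm I}$ equal $V$. The coefficients become:

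| | $\phi(f_1)$ | $\phi(-f_1)$ | $\phi(f_2)$ | $\phi(-f_2)$ |
|---|---|---|---|---|
| $F^{\mathrm I}$ | $L(L-\theta)$ | $1$ | $V$ | $V$ |
| $F^{\mathrm{II}}$ | $L-\theta$ | $L$ | $V+(L-1)(L-\theta)$ | $V-(L-1)$ |

*The classification risk prefers the second row.* For small $\theta>0$, the minimum of the first row under the 0-1 loss is $1+V$. The minimum of the second row is $1+V-\theta$, and it is attained only when $f_1\le0<f_2$. So for $M>W$, every minimizer of $R$ satisfies
$$f_-\le0<f_+,\qquad f_1\le0<f_2.\tag{6}$$

*The surrogate prefers the first row.* Let $\xi=(L(L-1),\,1-L)$ and $g(s)=G\big((1,1)+s\xi\big)$. At $\theta=0$, homogeneity of $G$ gives
$$\inf F^{\mathrm{II}}-\inf F^{\mathrm I}=V\big(g(1/V)-g(0)\big)-L\big(g(1/L)-g(0)\big).$$
The function $g$ is concave. It is not affine on $[0,1/L]$, since $(1,1)+\xi/L$ is proportional to $(L^2,1)$. Its right derivative at $0$ therefore exceeds $L(g(1/L)-g(0))$, and the difference above is positive for large $V$. Fix such a $V$. By continuity of $G$, we can then fix a small $\theta>0$ for which $\gamma=\inf F^{\mathrm{II}}-\inf F^{\mathrm I}$ is positive.

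*Choosing $M$.* For every $N>0$ we have $R_{\phi,*}\le2M\phi(N)+W\phi(-N)$, so $R_{\phi,*}=o(M)$ as $M\to\infty$. Suppose $f$ satisfies (6) and $R_\phi(f)\le R_{\phi,*}+1$. Then
$$\max\big(\phi(f_+),\phi(-f_-)\big)\le\sigma_M:=(R_{\phi,*}+1)/M,$$
and $\sigma_M\to0$. Clipping a number $\alpha$ to $[f_-,f_+]$ raises each of $\phi(\pm\alpha)$ by at most $\sigma_M$. Clipping $f_1$ and $f_2$ preserves their order, so (5) gives
$$R_\phi(f)\ge Q(f_+,f_-)+\inf F^{\mathrm{II}}-W\sigma_M.$$
Keeping $f_\pm$ and replacing $(f_1,f_2)$ by clipped near-minimizers of $F^{\mathrm I}$ gives
$$R_{\phi,*}\le Q(f_+,f_-)+\inf F^{\mathrm I}+W\sigma_M.$$
For large $M$, every minimizer of $R$ therefore has excess surrogate risk at least $\min(1,\gamma/2)$. Since $R$ takes finitely many values, the claim follows. ∎

**Proposition 3.** *Suppose that $C_\phi^*$ is affine on $[1/2,\eta_\nu]$, that $\kappa=0$, and that $\nu$ is not supermodular. Then $\phi$ is not $T_\nu$-consistent.*

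*Proof.* Choose $S,I,J$ with $c<0$. Take $w_\pm=1$ and $M=3$, with no mass at $z_1,z_2$. By the first table, $B_1=\{z_+\}$ and $B_2=\{z_+,z_1,z_2\}$ both minimize $R$, while any $f$ with $f_2\le0<f_1$ does not.

Let $a$ be an anchor for $\eta_\nu$. Lemma 3 with $\delta=0$ shows that passing from $f$ to $(f_{B_1})_{B_2}$ does not increase $R_\phi$. The new function has $f_1=f_2=a$, $f_+\ge a$ and $f_-\le-a$. By (5), resetting $f_1=f_2=0$ changes $R_\phi$ by $(\nu_I+\nu_J+c)\kappa=0$. Raising $f_1$ to $1/n$ then changes $R_\phi$ by $o(1)$.

Apply these steps to the $n$th term of a minimizing sequence of $R_\phi$. The result is again a minimizing sequence, and it has $f_2\le0<f_1$ throughout. Since $R$ takes finitely many values, this sequence does not minimize $R$. ∎

### 4.3 Characterizing Consistency

These propositions combine to give the consistent losses for each capacity.

**Theorem 1.** *Let $\nu$ be a non-additive capacity. The loss $\phi$ is $T_\nu$-consistent if and only if $C_\phi^*$ is affine on $[1/2,\eta_\nu]$ and*
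$$\begin{cases}C_\phi^*(1/2)<\phi(0)&\text{when }\nu\text{ is not supermodular},\\ C_\phi^*(\eta_\nu)<\phi(0)&\text{when }\nu\text{ is supermodular}.\end{cases}$$

*Proof.* Sufficiency follows from Proposition 1. In the supermodular case we have $D>0$, because $D=0$ would force $\phi(a)=\phi(0)=\phi(-a)$ and hence $C_\phi^*(\eta_\nu)=\phi(0)$.

Proposition 2 shows that the affine condition is necessary, and Proposition 3 does the same for the first inequality. Finally, suppose $\nu$ is supermodular and $C_\phi^*(\eta_\nu)=\phi(0)$. As $\nu$ is not additive, $\eta_\nu>1/2$. Take a single unperturbed point whose label is $+1$ with probability $\eta_\nu$. Then $f\equiv0$ minimizes $R_\phi$ but not $R$. ∎

To illustrate, let $\mu$ be an atomless probability measure and let $\nu(S)=\psi(\mu(S))$. If $\psi$ is continuously differentiable with $\psi'>0$, then $\Lambda(\nu)=\sup_{s\le t}\psi'(t)/\psi'(s)$. Call $C_\phi^*$ a *tent* if it is a multiple of $\min(\eta,1-\eta)$. For $k\ge2$ and $\beta,\lambda\in(0,1)$, Theorem 1 gives:

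| Aggregator | $\psi(t)$ | $\Lambda(\nu)$ | Consistent exactly when |
|---|---|---|---|
| Worst of $k$ draws | $1-(1-t)^k$ | $1$ | (1) holds |
| Average over the worst $\beta$-fraction | $\min(t/\beta,1)$ | $1$ | (1) holds |
| Better of two draws with probability $\lambda$, otherwise one draw | $(1-\lambda)t+\lambda t^2$ | $\frac{1+\lambda}{1-\lambda}$ | $C_\phi^*$ is affine and non-constant on $[1/2,\eta_\nu]$ |
| Best of $k$ draws | $t^k$ | $\infty$ | $C_\phi^*$ is a tent |
| Quantile | $\mathbf 1_{t>\beta}$ | $\infty$ | $C_\phi^*$ is a tent and (1) holds |

The third row shows that every intermediate value of $\eta_\nu$ occurs. The $\rho$-margin and shifted sigmoid losses satisfy (1) and have tents for $C_\phi^*$, so they are consistent for every capacity. The hinge loss is consistent exactly for the supermodular capacities.

Criterion (1) cannot extend beyond Choquet integrals either.

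**Lemma 4.** *Let $T$ be an aggregator. If every loss satisfying (1) is $T$-consistent, then $T=T_\nu$ for the capacity $\nu(S)=T(\mathbf 1_S)$.*

See Appendix B for a proof. It uses the following losses, defined for $0\le s<s'$ and $\lambda\ge1$:
$$\phi(1+t)=(s-t)_+,\qquad\phi(-1-t)=s'+\lambda t+t^2\qquad(t\ge0),\tag{7}$$
with $\phi=s'$ on $[-1,0]$ and $\phi$ affine on $[0,1]$. The minimizers of $C_\phi(1/2,\cdot)$ are exactly $\pm1$, so these losses satisfy (1).

**Theorem 2.** *Let $T$ be an aggregator. The $T$-consistent losses are exactly those satisfying (1) if and only if $T$ is the Choquet integral of a submodular, non-additive capacity.*

*Proof.* For such a capacity, $\eta_\nu=1/2$ and $\nu$ is not supermodular, so Theorem 1 reduces to (1).

Conversely, suppose (1) characterizes $T$-consistency. Lemma 4 gives $T=T_\nu$. If $\nu$ were additive, Proposition 1 with $a=1$ would make the hinge loss consistent, although it violates (1). So $\nu$ is not additive.

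Now take the loss (7) with $s=1$, $s'=2$ and $\lambda=1$. For $t\in(0,1)$ and $\eta/(1-\eta)=1+2t$, the unique minimizer of $C_\phi(\eta,\cdot)$ is $1+t$. By Lemma 1, $C_\phi^*$ is not affine on $[1/2,\eta_0]$ for any $\eta_0>1/2$. This loss is consistent, so Theorem 1 forces $\Lambda(\nu)=1$. ∎

In particular, (1) is not sufficient for $L^p$ norms with $1<p<\infty$ or for log-sum-exp smoothing, since neither is a Choquet integral. Even a supremum over *random* attacks can fail. The aggregator $\max(v_1,(v_2+v_3)/2)$ equals $1/2$ at $v=(1/2,0,1)$, where the Choquet integral of its capacity equals $3/4$.

## 5 Quantitative Bounds for Probabilistic Robustness

The counterexamples above choose the perturbation map, and their excess risk may be small. We now show that the failure is large for a standard, fixed map.

Let $d\ge2$, $\tau_x(\omega)=x+\omega$ and $\nu(S)=\mathbf 1_{\mu(S)>\beta}$, where $0<\beta<1/2$. The noise $\mu$ is either uniform on the $\epsilon$-ball of an arbitrary norm, or Gaussian $N(0,\sigma^2I)$. We call these the *quantile models*. The first is that of Robey et al. (2022). In the second, $1-R(f)$ is the certified accuracy of the smoothed classifier at radius $\sigma\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function (Cohen et al., 2019). Define
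$$\Gamma_\phi(r)=\frac{C_\phi^*(r)}{C_\phi^*(1/2)}\times\begin{cases}1/2&\text{if (1) holds},\\1&\text{otherwise}.\end{cases}$$

**Theorem 3.**

1) *For every capacity, perturbation map and distribution, each minimizing sequence of $R_\phi$ satisfies $\limsup_n R(f_n)\le\Gamma_\phi(R_*)$.*

2) *In each quantile model and for each $r\in(0,1/2)$, some distribution on four points has $R_*=r$ and a minimizing sequence of $R_\phi$ with $R(f_n)=\Gamma_\phi(r)$ for all $n$.*

3) *If $r<r'<C_\phi^*(r)/(2C_\phi^*(1/2))$, the distribution can instead be chosen so that $R_*=r$ and every minimizing sequence of $R_\phi$ has $R(f_n)\ge r'$ for large $n$.*

By concavity, $\Gamma_\phi(r)=r$ for all $r\le1/2$ exactly when $C_\phi^*$ is a tent and (1) holds. This is therefore the consistency criterion in each fixed quantile model.

For the logistic loss, $\Gamma_\phi$ is the binary entropy in bits. An optimal error of $11\%$ is then compatible with a limiting error of about $50\%$. Perturbing the logistic loss slightly to satisfy (1) restores consistency for the supremum, but here it still permits an error of about $25\%$.

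The lower bound rests on two pairs of points that can each be separated, but not by nested sets. Let $\mu_x$ be the law of $x+\omega$. A set $A$ *accepts* $x$ if $\mu_x(A)\ge1-\beta$, and *rejects* $x$ if $\mu_x(A)\le\beta$. It *separates* $(x,x')$ if it accepts $x$ and rejects $x'$.

**Lemma 5.** *In each quantile model there are points $p_\pm,q_\pm$ with the following properties.*

(i) *Some set separates $(p_+,p_-)$ and accepts $q_+$.*

(ii) *There are disjoint sets $U_\pm$ such that $U_\pm$ accepts $q_\pm$ and $\mu_p(U_+\cup U_-)<\min(\beta,1-2\beta)$ for both $p\in\{p_+,p_-\}$.*

(iii) *If $A$ separates $(p_+,p_-)$ and $A'$ separates $(q_+,q_-)$, then neither set contains the other.*

See Appendix C for a proof.

*Proof of Theorem 3.* **Upper bound.** The function equal to $\alpha\ge0$ on $B$ and $-\alpha$ off $B$ has surrogate risk $C_\phi(1-R(B),\alpha)$. Since $R_*\le1/2$, optimizing over $B$ and $\alpha$ gives $R_{\phi,*}\le C_\phi^*(R_*)$. If (1) fails, part 1) follows from $\phi(0)R(f)\le R_\phi(f)$.

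Suppose (1) holds. Let $R_{\min}=\inf_tR(A_t)$ and $\Delta=R_\phi(f)-R_{\phi,*}$. Lemma 3, applied with $\Lambda=1$ to level sets $B$ with $R(B)\to R_{\min}$, gives
$$\kappa\,(R(f)-R_{\min})\le\Delta.$$
Next let $c_0=2C_\phi^*(1/2)$, which is at most $\phi(-\infty)$. For $s\in(0,c_0)$, solve $\phi(t_1)=c_0-s$ and $\phi(-t_0)=s$. As in Lemma 3, $t_0\le t_1$ for almost every $s$. Lemma 2 then gives
$$R_\phi(f)\ge\int_0^{c_0}\big(E_1(A_{t_1})+E_0(A_{t_0})\big)\,ds\ge c_0R_{\min}.$$
Hence $R(f)\le(C_\phi^*(R_*)+\Delta)/c_0+\Delta/\kappa$, which proves part 1).

**Lower bound.** Let $h_{\max}=C_\phi^*(r)/C_\phi^*(1/2)$, which lies in $[2r,1]$. For $h\in[2r,h_{\max}]$, assign masses as follows.

| | $p_+$ | $p_-$ | $q_+$ | $q_-$ |
|---|---|---|---|---|
| label $+1$ | $h(1-r)/2$ | $hr/2$ | $(1-h)(1-r)$ | $0$ |
| label $-1$ | $hr/2$ | $h(1-r)/2$ | $0$ | $(1-h)r$ |

For a function $f$, define
$$\underline f(x)=\sup\{t:A_t\text{ accepts }x\},\qquad\overline f(x)=\inf\{t:A_t\text{ rejects }x\}.$$
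By Lemma 2, the surrogate losses of $(x,+1)$ and $(x,-1)$ are $\phi(\underline f(x))$ and $\phi(-\overline f(x))$.

If no level set separates $(x,x')$, then $\underline f(x)\le\overline f(x')$. In that case, mass $w$ at $(x,+1)$ and mass $w'$ at $(x',-1)$ together contribute at least $G(w,w')$ to $R_\phi$ and at least $\min(w,w')$ to $R$. This always applies when $x=x'$, because $\beta<1/2$. By (iii), one of the following cases holds.

*Case P: no level set separates $(p_+,p_-)$.* At each of $p_\pm$, match mass $hr/2$ of one label with the same mass of the other. Then match the remaining mass $h(1-2r)/2$ at $(p_+,+1)$ with that at $(p_-,-1)$. This gives $R_\phi(f)\ge hC_\phi^*(1/2)$ and $R(f)\ge h/2$.

*Case Q: no level set separates $(q_+,q_-)$.* Match $q_+$ with $q_-$, and match the two labels at each of $p_\pm$. Each match has mass ratio $r:(1-r)$, so $R_\phi(f)\ge C_\phi^*(r)$ and $R(f)\ge r$.

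In both cases $R(f)\ge r$ and $R_\phi(f)\ge hC_\phi^*(1/2)$. The set in (i) has risk at most $r$, so $R_*=r$.

Let $a$ be an anchor for $1/2$. Define $f=\pm\infty$ on $U_\pm$ and $f=a$ on the remaining set $U_0$. By (ii), $f$ incurs no loss at $q_\pm$, and $\underline f=\overline f=a$ at $p_\pm$. Thus
$$R_\phi(f)=hC_\phi^*(1/2)=R_{\phi,*},\qquad R(f)=h/2.$$
When (1) holds, taking $h=h_{\max}$ and clipping $f$ to $[-n,n]$ proves part 2).

When (1) fails, $\phi(0)=C_\phi^*(1/2)$. By Lyapunov's convexity theorem, $U_0$ splits into two sets that halve its measure under both $\mu_{p_+}$ and $\mu_{p_-}$. By (ii), each half has measure greater than $\beta$. Let $f_n=\pm1/n$ on the two halves and $f_n=\pm n$ on $U_\pm$. Then $R_\phi(f_n)\to h\phi(0)=R_{\phi,*}$. All the mass at $p_\pm$ is misclassified, so $R(f_n)=h$. Taking $h=h_{\max}$ again proves part 2).

For part 3), take $h=2r'<h_{\max}$. Then $R_{\phi,*}<C_\phi^*(r)$, so every minimizing sequence eventually lies in Case P, where $R(f_n)\ge r'$. ∎

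## 6 Conclusion

The criterion of Frank and Niles-Weed holds for all submodular, non-additive Choquet integrals and for no other aggregator. For other capacities, the number $\Lambda(\nu)$ determines how long an affine piece $C_\phi^*$ must have. For quantiles, an arbitrarily small tolerance already produces the worst error possible under any capacity.

Two questions remain. We have not described the consistent losses for an aggregator that is not a Choquet integral. Also, the necessity statements of Section 4 range over all perturbation maps, and a particular map may admit more consistent losses. Theorem 3 rules this out for the quantile models.

## A Anchors and Level Sets: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $a$ is a common minimizer, then $C_\phi^*=C_\phi(\cdot,a)$ is affine on $[1/2,\eta_0]$.

Conversely, let $\eta$ be the midpoint of this interval. By compactness of $\overline{\mathbb R}$, the function $C_\phi(\eta,\cdot)$ has a minimizer $a$. We may take $a\ge0$ because $\eta\ge1/2$, and $\phi(-a)<\infty$ because $\eta<1$. The affine function $C_\phi(\cdot,a)$ dominates $C_\phi^*$ and agrees with it at the midpoint. If $C_\phi^*$ is affine on the interval, the two agree throughout it. ∎

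*Proof of Lemma 2.* Fix $x$ and let $v=f\circ\tau_x$. The map $\phi$ pushes $m$ forward to Lebesgue measure on $(0,\phi(-\infty))$. For $m$-almost every $t$, the value $\phi(t)$ is taken only at $t$, and then $\{\phi(v)\ge\phi(t)\}=\{v\le t\}$. Strict and weak superlevel sets give the same Choquet integral, so
$$T_\nu(\phi(v))=\int\nu(v\le t)\,dm(t).$$
Likewise $T_\nu(\phi(-v))=\int\nu(v>t)\,d\check m(t)$. The integrands are measurable in $x$ and monotone in $t$, and $m$ has no atoms. We may therefore integrate in $x$ and exchange the order of integration. ∎

## B Consistency Forces a Choquet Integral: Proof of Lemma 4

Let $v$ be a simple function with values $s_1<\dots<s_k$ on the sets $S_1,\dots,S_k$, where $k\ge2$. Put $s=s_{k-1}$, $s'=s_k$ and
$$\theta=\frac{T(v)-T(\min(v,s))}{s'-s}\ge0.$$
It suffices to show that $\theta=\nu(S_k)$. Induction on $k$ then gives $T=T_\nu$ on simple functions, and continuity extends the equality to all bounded functions.

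Suppose $\theta\ne\nu(S_k)$, and choose $b$ strictly between them. Let $\phi$ be the loss (7) with $\lambda=2$. Take distinct points $x,z_1,\dots,z_k$ within distance $\epsilon$ of each other. Let $\tau_x$ send $S_j$ to $z_j$, and leave all other points fixed. Assign masses as follows:

- At $x$, mass $1$ with label $+1$.
- At $z_j$ for $j<k$, mass $M\lambda_j$ with label $+1$ and mass $M$ with label $-1$, where $\lambda_j=2+2(s-s_j)$.
- At $z_k$, mass $M$ with label $+1$ and mass $M+b$ with label $-1$.

Write $f_j=f(z_j)$. Every minimizer of $R$ has $f_j>0$ for $j<k$, because $\lambda_j>1$ and a positive value cannot hurt $x$. Given this, a positive $f_k$ costs $M+b$ and a non-positive $f_k$ costs $M+\nu(S_k)$. So a minimizer of $R$ has $f_k>0$ if and only if $b<\nu(S_k)$.

The surrogate risk equals $MF_0+F_1$, where
$$F_0=\sum_{j<k}\big(\lambda_j\phi(f_j)+\phi(-f_j)\big)+\phi(f_k)+\phi(-f_k),$$
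$$F_1=T\Big(\sum_j\phi(f_j)\mathbf 1_{S_j}\Big)+b\,\phi(-f_k).$$
Both are continuous and non-negative on $\mathbb R^k$, and $F_0$ is coercive. From (7), $F_0$ has exactly two minimizers. They have $f_k=\pm1$ and $f_j=1+s-s_j$ for $j<k$, so that $\phi(f_j)=s_j$. At these two points,
$$F_1=T(\min(v,s))+bs'\quad\text{if }f_k=1,\qquad F_1=T(v)+bs\quad\text{if }f_k=-1.$$
The first value is the smaller one if and only if $b<\theta$, and the values are unequal.

Minimizers of $MF_0+F_1$ exist. As $M\to\infty$, they converge to the minimizer of $F_0$ with the smaller value of $F_1$. For large $M$, a minimizer of $R_\phi$ therefore has $f_k>0$ if and only if $b<\theta$. By the choice of $b$, it does not minimize $R$. This contradicts the consistency of $\phi$. ∎

## C The Four-Point Configuration: Proof of Lemma 5

**Uniform noise.** Let $K_x$ be the closed $\epsilon$-ball around $x$, and normalize volume so that $K_x$ has volume one. The overlap $\ell(\mathbf u)=\operatorname{vol}(K_0\cap K_{\mathbf u})$ is continuous, equals $1$ at the origin, and is positive exactly when $\|\mathbf u\|<2\epsilon$.

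Let $\mathbf v_0$ have maximal Euclidean length in the ball $\{\|\cdot\|\le2\epsilon\}$. Choose $\mathbf u$ orthogonal to $\mathbf v_0$ with $\ell(\mathbf u)=2\beta$. Then $\|\mathbf v_0\pm\mathbf u\|>2\epsilon$. Shrinking $\mathbf v_0$ slightly gives a vector $\mathbf v$ with
$$\|\mathbf v\pm\mathbf u\|>2\epsilon,\qquad0<\ell(\mathbf v)<\min(\beta,1-2\beta).$$
Set $p_+=0$, $p_-=\mathbf u$, $q_-=\mathbf v$ and $q_+=\mathbf u+\mathbf v$. Then $K_{p_+}\cap K_{q_+}$ and $K_{p_-}\cap K_{q_-}$ are empty.

For (i), take $(K_{p_+}\cup K_{q_+})\setminus K_{p_-}$ together with half of $K_{p_+}\cap K_{p_-}$.

For (ii), let $U_\pm$ consist of $K_{q_\pm}\setminus K_{q_\mp}$ and one half each of $K_{q_+}\cap K_{q_-}$. Their union has measure $\ell(\mathbf v)$ under both $\mu_{p_+}$ and $\mu_{p_-}$.

For (iii), suppose $A$ separates $(p_+,p_-)$. Then $\mu_{p_+}(A^c)+\mu_{p_-}(A)\le2\beta$, and the overlap $K_{p_+}\cap K_{p_-}$ alone contributes $2\beta$ to this sum. Up to null sets, $A$ therefore contains $K_{p_+}\setminus K_{p_-}$ and avoids $K_{p_-}\setminus K_{p_+}$. The same statement holds for $A'$ and $q_\pm$. Consequently, up to null sets,
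$$K_{p_+}\cap K_{q_-}\subset A\setminus A',\qquad K_{p_-}\cap K_{q_+}\subset A'\setminus A.$$
Both intersections have volume $\ell(\mathbf v)>0$, so neither of $A,A'$ contains the other.

**Gaussian noise.** Let $z=\sigma\Phi^{-1}(1-\beta)$. For a large $N$, set $p_\pm=\pm ze_1$, $q_+=ze_1+Ne_2$ and $q_-=Ne_1$. The half-space $H=\{x_1>0\}$ satisfies (i). The Euclidean balls of radius $N/3$ around $q_\pm$ satisfy (ii).

For (iii), the sum $\mu_{p_+}(A^c)+\mu_{p_-}(A)$ has minimum $2\beta$, attained only at $H$ up to null sets. So any $A$ separating $(p_+,p_-)$ equals $H$ almost everywhere. If $A'\subset A$ accepts $q_+$, then $A'=H$ almost everywhere, because $\mu_{q_+}(H)=1-\beta$. Thus any $A'$ that accepts $q_+$ and is nested with $A$ contains $H$ up to a null set. It follows that $\mu_{q_-}(A')\ge1/2>\beta$, so $A'$ does not reject $q_-$. ∎

**Remark.** For uniform noise, the example does not depend on atoms or on the exact equality $\ell(\mathbf u)=2\beta$. Lengthen $\mathbf u$ slightly, so that $0<2\beta-\ell(\mathbf u)<\ell(\mathbf v)/2$. The sets in (i) and (ii) then accept and reject with strict inequalities. In (iii), each of $A,A'$ can violate the stated inclusions only on volume $2\beta-\ell(\mathbf u)$, which is too little to make them nested. These strict inequalities persist when the four points move slightly, since $x\mapsto\mu_x$ is continuous in total variation. The proof of Theorem 3 therefore also applies with each atom spread uniformly over a small ball.
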